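\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\nL}[1]{\Vert #1 \Vert_{\mathfrak L}}
\newcommand{\nV}[1]{\Vert #1 \Vert_{BV}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\begin{document}
\title[Vanishing of the costate]{The sharp small-delay threshold for the vanishing of the costate in a Mayer problem with a time-invariant linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In a Mayer problem governed by a delay equation, a costate with a nonzero final value can vanish on a whole delay interval. Assuming that the linearized equation $x'(t)=Lx_t$ is time-invariant, we find how small $L$ can be when this happens. Let $n$ be the dimension, $r$ the delay, $T$ the horizon, and $m=\min\{n,\lfloor T/r\rfloor\}\geq 3$. The infimum of $r\Vert L\Vert$, over all such equations and all norms on $\R^n$, is
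\[
\frac1e\Big(1+\frac{\frac12\log m+\log\log m+O(1)}{m}\Big).
\]
When the total variation replaces the operator norm, the term $\log\log m$ is doubled. With $m=n$, these formulas give the least size of a pointwise degenerate time-invariant equation in $\R^n$. In particular the small-delay constant $1/e$ of Ryabov and Driver is the best dimension-free constant for pointwise completeness, even for $x'(t)=Ax(t)+Bx(t-r)$.
\end{abstract}
\maketitle
\noindent
{\bf Key words:} Pontryagin principle; pointwise degeneracy; small delay.\\
{\bf MSC2020:} 49K21, 34K06, 34K35.

\section{Introduction}
This paper concerns the costates of the Mayer problem
\[
\left.
\begin{array}{rl}
{\rm Maximize} & g^0(x(T))\\
{\rm subject\ to} & x'(t)=f(t,x_t,u(t)),\quad u(t)\in U,\quad x_0=\phi_0\\
 & g^j(x(T))\geq 0\quad (1\leq j\leq n_i)\\
 & g^j(x(T))=0\quad (n_i<j\leq n_i+n_e).
\end{array}
\right\}({\mathfrak M})
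\]
Here $x(t)\in\R^n$, $x_t(\theta)=x(t+\theta)$ for $\theta\in[-r,0]$, and $u$ is piecewise continuous. The setting is that of Blot and Kon\'e \cite{BK}: $f$ and $D_2f$ are continuous, $D_2f$ is bounded on bounded sets, and the $g^j$ are of class $C^1$.

Along an optimal process $(\overline x,\overline u)$, put $L(t):=D_2f(t,\overline x_t,\overline u(t))$, and let $X$ be the fundamental matrix of $x'(t)=L(t)x_t$. The costate of the Pontryagin principle is
\begin{equation}\label{eq11}
p(t)=qX(T,t),\qquad q=\textstyle\sum_j\lambda_jDg^j(\overline x(T)),
\end{equation}
where the $\lambda_j$ are the multipliers. The qualification condition (QC) of \cite{BK} ensures that $q\neq0$. The last conclusion of \cite[Theorem 4.1]{BK} is then the following property.
\begin{enumerate}
\item[(W)] There is no $t\in[0,T]$ such that $p$ vanishes identically on $[t,\min\{t+r,T\}]$.
\end{enumerate}
When (W) fails, the maximum condition says nothing on an interval of length $r$. It turns out that (W) needs a further hypothesis (Remark \ref{rem44}), and that it holds when $r\sup_t\Vert L(t)\Vert$ is small. So we ask: \emph{how large must a time-invariant $L$ be for {\rm (W)} to fail?} We answer up to an error $O(1/m)$, where $m=\min\{n,\lfloor T/r\rfloor\}\geq3$.

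Two lines of earlier work bear on this question. The first is the small-delay theory of Ryabov \cite{Ry} and Driver \cite{Dr}, continued in \cite{AP,Ch}. If the variation of the kernel of $L(t)$ is at most $M$ and $erM<1$, it provides a solution through each point of $\R^n$ at each time. For time-dependent equations, an easy example shows that $1/e$ cannot be increased (Proposition \ref{prop31}). That example switches $L$ on at a chosen moment, which a time-invariant equation cannot do.

The second line starts from the question of Weiss \cite{We} on pointwise completeness. Popov \cite{Po} and Zverkin \cite{Zv} found time-invariant equations which are \emph{pointwise degenerate}: after a fixed time, all their solutions lie in one hyperplane. The algebraic structure of these equations is studied in \cite{AH,Ka,Ko}, and the time at which degeneracy occurs is bounded by Henry's theorem \cite{He,VL}. We know of no earlier determination of their least size, even in the limit $n\to\infty$.

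Our examples extend Popov's three-dimensional example by means of a commutator of rank one. The matching lower bounds combine a support property, which is special to time-invariant equations, with a majorization of the kind used by Ryabov and Driver.

Section 2 fixes the notation. Section 3 collects facts on linear equations. The results are stated in Section 4 and proved in Section 5.

\section{Notation}
Unless otherwise stated, $\R^n$ carries an arbitrary norm $|\cdot|$. Row vectors carry the dual norm and matrices the induced norm. The letter $C$ and the symbol $O$ refer to absolute constants.

A bounded linear map $L:C^0([-r,0],\R^n)\to\R^n$ is written $L\phi=\int d\mu(\theta)\phi(-\theta)$, where $\mu$ is a matrix-valued measure supported in $[0,r]$. We denote by $\nL{L}$ its operator norm, by $|\mu|$ the variation of $\mu$, and we set $\nV{L}:=|\mu|([0,r])\geq\nL{L}$. By dominated convergence, the bound $|L\phi|\leq\nL{L}\sup|\phi|$ extends to piecewise continuous $\phi$. We write $L_{A,B}\phi:=A\phi(0)+B\phi(-r)$, so that $\nV{L_{A,B}}=\Vert A\Vert+\Vert B\Vert$.

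We set $\pi_0=\psi_0:=1$ and, for $k\geq1$,
\[
c_k:=\frac{k^{k-1}e^{-k}}{k!},\qquad \pi_k(s):=\frac{s(s+k)^{k-1}}{k!},\qquad \psi_k(t):=\frac{(-t)^{k-1}(k-t)}{k!}.
\]
The $\pi_k$ are the Abel polynomials. For $k\geq1$ we have $\pi_k(0)=0$, $\pi_k'(s)=\pi_{k-1}(s+1)$ and $\psi_k'=-\psi_{k-1}$. Stirling's bounds give $e^{-1}k^{-3/2}\leq c_k\leq k^{-3/2}$. For $s\geq0$,
\begin{equation}\label{eq21}
\sum_{k\geq1}c_k=1,\qquad \sum_{k\geq0}e^{-k}\pi_k(s)=e^s,\qquad e^{-k}\pi_k(s)\leq c_k\,se^s\quad(k\geq1).
\end{equation}
The two sums are the classical expansions of the tree function at $1/e$, see \cite{CG}. The inequality follows from $(1+s/k)^{k-1}\leq e^s$. By calculus, for $k\geq1$ and $s\geq1$,
\begin{equation}\label{eq22}
\max_{[0,k]}|\psi_k|=e^kc_k(1-1/k)^{k-1},\qquad \max_{[0,k+s]}|\psi_k|=\pi_k(s),
\end{equation}
with the convention $0^0=1$.

\section{Linear functional differential equations}
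\subsection{The time-dependent framework}
Let $t\mapsto L(t)$ be piecewise continuous, with measures $\mu_t$. The function $p(t)=qX(T,t)$ is the bounded solution of the adjoint equation \cite[Chapter 6]{HV}
\begin{equation}\label{eq31}
p(t)=q+\int_t^Tp(\alpha)\,\mu_\alpha([0,\alpha-t])\,d\alpha .
\end{equation}
The next proposition is the classical small-delay threshold, expressed for costates.

\begin{proposition}\label{prop31}
Let $M:=\sup_t\nL{L(t)}$. If $erM\leq1$, then {\rm (W)} holds for each $q\neq0$. For each $M>1/(er)$, {\rm (W)} fails for some scalar time-dependent equation and some $T$.
\end{proposition}
\begin{proof}
Assume that $p=0$ on $[\tau-r,\tau]\subset[0,T]$. Subtracting \eqref{eq31} at $\tau-r$ from \eqref{eq31} at $t\in[\tau,T]$ gives
\[
p(t)=-\int_\tau^{\min\{t+r,T\}}p(\alpha)\,\mu_\alpha((\alpha-t,\infty))\,d\alpha .
\]
So $H:=\sup_{[\tau,T]}e^{-t/r}|p(t)|>0$ satisfies $H\leq rMH(e-e^{(\tau-T)/r})$, and $erM>1$.

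If $erM>1$, each solution of $x'(t)=-Mx(t-r)$ has arbitrarily large zeros \cite{GL}. Take $L(t)=0$ for $t<2r$ and $L(t)\phi=-M\phi(-r)$ for $t\geq2r$. The functions $X(\cdot,t)$, $t\in[0,r]$, coincide on $[r,\infty)$, and we choose for $T$ a common zero.
\end{proof}

\subsection{The time-invariant framework}
Now let $L$ be constant. A change of time unit replaces $(r,T,L)$ by $(1,T/r,rL)$, so we take $r=1$ in the rest of this section and in Section 5. Put $y(s):=qX(s,0)$ for $s\geq0$ and $y(s):=0$ for $s<0$. Then $p(t)=y(T-t)$, and \eqref{eq31} and Gronwall's lemma give
\begin{equation}\label{eq32}
Dy=q\delta_0+y*\mu,\qquad |y(s)|\leq|q|\,e^{s\nL{L}},
\end{equation}
where $D$ is the distributional derivative. For an integer $m$, we call $(L,q)$ \emph{$m$-degenerate} when $q\neq0$ and $y=0$ on $[m,\infty)$. Assertion (i) below is a case of Henry's theorem \cite{He}.

\begin{lemma}\label{lem32}
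Let $q\neq0$.
\begin{enumerate}
\item[(i)] If $y$ has compact support, then $(L,q)$ is $(n-1)$-degenerate.
\item[(ii)] If {\rm (W)} fails, then $(L,q)$ is $m$-degenerate with $m=\min\{n,\lfloor T\rfloor\}$.
\item[(iii)] If $(L,q)$ is $m$-degenerate, then $z:=y*\mu^{*(m+1)}$ vanishes almost everywhere outside $[0,m]$.
\item[(iv)] If $(L,q)$ is $m$-degenerate, then $\int e^{\alpha\theta}d|\mu|(\theta)>\alpha$ for all $\alpha>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\Delta(\lambda):=\lambda I-\int e^{-\lambda\theta}d\mu(\theta)$. The Laplace transform of $y$ satisfies $\widehat y\det\Delta=q\,{\rm adj}\,\Delta$. Here $\det\Delta$ is the transform of a nonzero distribution supported in $[0,n]$, and the entries of ${\rm adj}\,\Delta$ are transforms of distributions supported in $[0,n-1]$. By the theorem of supports \cite[Theorem 4.3.3]{Ho}, the right endpoints of compact supports add under convolution. So each component of $y$ is supported in $[0,n-1]$.

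(ii) Since $p(T)\neq0$, $y$ vanishes on some $[s,s+1]\subset[0,T]$. By uniqueness it vanishes on $[s,\infty)$. We have $s\leq\lfloor T\rfloor$, and we use (i).

(iii) By \eqref{eq32}, $y*\mu^{*(k+1)}=D(y*\mu^{*k})-q\mu^{*k}$. For $k\leq m$ the measure $\mu^{*k}$ is supported in $[0,m]$, so the claim follows by induction.

(iv) We have $y(s)=-\int_s^m y*\mu$ on $[0,m]$. Hence $H:=\max_se^{\alpha s}|y(s)|>0$ satisfies $H\leq H\alpha^{-1}(1-e^{-\alpha m})\int e^{\alpha\theta}d|\mu|$.
\end{proof}

\subsection{Adjoint identities}
Let $(L,q)$ be $m$-degenerate. For a piecewise continuous $\xi:\R\to\R^n$, put $\cL\xi(s):=\int d\mu(\theta)\xi(s+\theta)$. When $\xi$ is continuous,
\begin{equation}\label{eq33}
|\cL^k\xi(s)|\leq\nL{L}^k\max_{[s,s+k]}|\xi|,\qquad \int_\R y\,\cL^{m+1}\xi=\int_0^mz\,\xi .
\end{equation}
The equality follows from Fubini's theorem and Lemma \ref{lem32}(iii).

Let $\xi$ be of class $C^1$ and let $\tau\geq0$. We integrate the derivative of $y(\tau+s)\xi(s)$ over $(0,\infty)$, and we use \eqref{eq32} and Fubini's theorem. This gives
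\begin{equation}\label{eq34}
y(\tau)\xi(0)=-\int_0^\infty y(\tau+s)(\xi'+\cL\xi)(s)\,ds-\int_{-1}^0y(\tau+s)\,\cL(1_{[0,\infty)}\xi)(s)\,ds .
\end{equation}

A \emph{chain} is a sequence of real polynomials with $\chi_0=1$ and $\chi_k'=-\chi_{k-1}$. For a chain and $v\in\R^n$, telescoping shows that
\begin{equation}\label{eq35}
\xi:=\sum_{k=0}^m\cL^k(\chi_kv)\quad\text{satisfies}\quad \xi'+\cL\xi=\cL^{m+1}(\chi_mv).
\end{equation}
Inserting this in \eqref{eq34} with $\tau=0$, we get
\begin{equation}\label{eq36}
\sum_{k=0}^mq\int\chi_k\,d\mu^{*k}=-\int_0^m\chi_m\,z .
\end{equation}

\section{Threshold for the vanishing of the costate}
In this section $L$ is constant and $p(t)=qX(T,t)$. The statements apply to $({\mathfrak M})$, under (QC), whenever $D_2f(t,\overline x_t,\overline u(t))$ does not depend on $t$. We set
\[
\Theta_1(m):=\tfrac12\log m+\log\log m,\qquad \Theta_2(m):=\tfrac12\log m+2\log\log m .
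\]

\begin{theorem}\label{th41}
There is an absolute constant $C_0$ such that the following assertions hold for all $n$, $r$, $T$ with $m:=\min\{n,\lfloor T/r\rfloor\}\geq3$.
\begin{enumerate}
\item[(NV)] For each norm on $\R^n$, each constant $L$ and each $q\neq0$, {\rm (W)} holds if
\[
er\nL{L}\leq1+\frac{\Theta_1(m)-C_0}{m}\qquad\text{or}\qquad er\nV{L}\leq1+\frac{\Theta_2(m)-C_0}{m}.
\]
\item[(V1)] For the maximum norm on $\R^n$, there are $L=L_{A,B}$ and $q\neq0$ such that $p=0$ on $[0,T-(m-1)r]$ and
\[
er\nL{L}\leq1+\frac{\Theta_1(m)+C_0}{m}.
\]
\item[(V2)] For the Euclidean norm on $\R^n$, there are $L=L_{A,B}$ and $q\neq0$ such that $p=0$ on $[0,T-(m-1)r]$ and
\[
er(\Vert A\Vert+\Vert B\Vert)\leq1+\frac{\Theta_2(m)+C_0}{m}.
\]
\item[(O)] In {\rm (V1)} and {\rm (V2)}, $p$ is the costate of an optimal process of a problem $({\mathfrak M})$ with no terminal constraint and with $Dg^0=q$, so that {\rm (QC)} holds. Each row-valued function which satisfies the maximum condition along this process at all times vanishes on $[0,T-(m-1)r]$.
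\end{enumerate}
\end{theorem}

Here (NV) stands for non-vanishing, (V1) and (V2) for vanishing, and (O) for optimality. Since $T-(m-1)r\geq r$, (W) fails in (V1) and (V2). Assertion (NV) allows arbitrary distributed delays, while the examples use only one delay. For one delay and unrestricted dimension, we also find the exact admissible region.

\begin{theorem}\label{th42}
Let $a,b,r>0$, and use Euclidean norms. Then $rb\,e^{1+ra}\leq1$ if and only if {\rm (W)} holds for all $n$, all $T$, all $q\neq0$ and all $L_{A,B}$ with $\Vert A\Vert\leq a$ and $\Vert B\Vert\leq b$.
\end{theorem}

\begin{remark}\label{rem43}\rm
A time-invariant equation is pointwise degenerate if and only if $qX(\cdot,0)$ has compact support for some $q\neq0$. Indeed, the columns of $X(\cdot+r,0)$ are solutions with continuous initial data, and the converse follows from the variation of constants formula. So Theorem \ref{th41} with $T\geq nr$ gives the infimum of $er\nL{L}$ over all norms and all pointwise degenerate equations in $\R^n$: it is $1+(\Theta_1(n)+O(1))/n$. For $er\nV{L}$ it is $1+(\Theta_2(n)+O(1))/n$.

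We do not determine the terms $O(1)$. For $\nL{L}$ with the Euclidean norm fixed, the theorem gives only $1+(\frac12\log n+O(\log\log n))/n$.
\end{remark}

\begin{remark}\label{rem44}\rm
By (O), the last conclusion of \cite[Theorem 4.1]{BK}, as stated in the arXiv version, is not always compatible with the maximum condition. Popov's example already suffices to see this. The argument in \cite{BK} uses an adjoint equation whose integral stops at $t+r$, whereas in \eqref{eq31} the integral over $[t+r,T]$ need not vanish.
\end{remark}

\section{Proof of the theorems}
Recall that $r=1$. We first build the examples. Let $\ell\geq1$, $n\geq4\ell-1$ and $N:=n-2\ell$, so that $N\geq2\ell-1$. Number the coordinates from $0$ to $n-1$. Put $\omega_k:=1$ for $0\leq k<\ell$ and $\omega_k:=-1$ for $\ell\leq k<2\ell$. For $a,b>0$, let $A$ and $B$ be the matrices whose only nonzero entries are
\begin{equation}\label{eq51}
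A_{k+N,k}=a\omega_k\quad(0\leq k<2\ell),\qquad B_{k-1,k}=-b\quad(1\leq k<n).
\end{equation}
For $\ell=1$, $n=3$ and $ab=2$, this is Popov's example up to a change of coordinates.

\begin{lemma}\label{lem51}
There is $\Gamma\in(0,2en^{3/2}\ell^{-2}]$, depending only on $n$ and $\ell$, with the following property. If $a(eb)^N=\Gamma$, then $(L_{A,B},q)$ is $(n-1)$-degenerate for some $q$, and the corresponding $y$ is piecewise polynomial.
\end{lemma}
\begin{proof}
On the space of continuous, compactly supported, piecewise polynomial functions on $[0,\infty)$, define
\[
K_0G(s):=\int_s^\infty G,\qquad K_1G(s):=\int_{(s-1)_+}^\infty G .
\]
Extending $G$ by zero, we have $(K_0G)'=-G$ and $(K_1G)'=-G(\cdot-1)$. So a row $y=(y_k)$ of such functions solves \eqref{eq32}, with $q=y(0)$, as soon as
\begin{equation}\label{eq52}
y_k=bK_1y_{k-1}-a\omega_kK_0y_{k+N}\quad(k<2\ell),\qquad y_k=bK_1y_{k-1}\quad(k\geq2\ell),
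\end{equation}
where $y_{-1}:=0$.

Given $F$, put $y_k:=(bK_1)^{k-2\ell+1}F$ for $k\geq2\ell-1$. Since $N\geq2\ell-1$, \eqref{eq52} then defines $y_0,\dots,y_{2\ell-2}$ successively. Only the equation of index $2\ell-1$ remains. After substitution it reads
\begin{equation}\label{eq53}
F=ab^N\,{\mathcal T}F,\qquad {\mathcal T}:=\sum_{i=0}^{\ell-1}(W_i-W_{i+\ell}),\qquad W_i:=K_1^iK_0K_1^{N-i}.
\end{equation}

Let $h(s):=(1-s)_+$. The function $(K_0K_1-K_1K_0)G$ has compact support. Its derivative is $-\int_0^\infty G$ on $(0,1)$ and zero on $(1,\infty)$. Hence
\[
(K_0K_1-K_1K_0)G=\Big(\int_0^\infty G\Big)h .
\]
Since $W_j-W_{j+1}=K_1^j(K_0K_1-K_1K_0)K_1^{N-1-j}$, we obtain
\[
{\mathcal T}G=\sum_{j=0}^{2\ell-2}\kappa_j\Big(\int_0^\infty K_1^{N-1-j}G\Big)K_1^jh,\qquad \kappa_j:=\min\{j+1,2\ell-1-j\}.
\]
Note that $\sum_j\kappa_j=\ell^2$.

Put $\beta_k:=\int_0^\infty K_1^kh>0$. The positive matrix $(\kappa_j\beta_{N-1-j+i})_{0\leq j,i\leq2\ell-2}$ has a positive eigenvector $(v_i)$ for its spectral radius $\Lambda$. Then $F:=\sum_iv_iK_1^ih$ satisfies ${\mathcal T}F=\Lambda F$ and $F(0)>0$. So \eqref{eq53} holds, with $q\neq0$, when $a(eb)^N=\Gamma:=e^N/\Lambda$. Lemma \ref{lem32}(i) gives the $(n-1)$-degeneracy.

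It remains to bound $\Lambda$ from below. By Fubini's theorem,
\[
\int_0^\infty\pi_{k-1}(s+1)K_1G(s)\,ds=\int_0^\infty\pi_k(s+1)G(s)\,ds .
\]
Therefore
\[
\beta_k=\int_0^1\pi_k(s+1)(1-s)\,ds\geq\tfrac12\pi_k(1)=\tfrac12e^{k+1}c_{k+1}.
\]
As $1\leq N-j+i\leq n$, our matrix dominates entrywise the rank-one matrix with entries $(2en^{3/2})^{-1}\kappa_je^{N-j+i}$. The spectral radius of the latter is its trace, so $\Lambda\geq\ell^2e^N/(2en^{3/2})$.
\end{proof}

\begin{lemma}\label{lem52}
For each $n\geq3$ there are two $(n-1)$-degenerate pairs $(L_{A,B},q)$ in $\R^n$, with $y$ piecewise polynomial, such that:
\begin{enumerate}
\item[(i)] for the first, $e\nL{L_{A,B}}\leq1+(\Theta_1(n)+C)/n$ in the maximum norm;
\item[(ii)] for the second, $e(\Vert A\Vert+\Vert B\Vert)\leq1+(\Theta_2(n)+C)/n$ in the Euclidean norm.
\end{enumerate}
\end{lemma}
\begin{proof}
For finitely many $n$ we may take $\ell=1$ and enlarge $C$. For large $n$, take $\ell:=\lfloor n/\log n\rfloor$. Then $1/N$ and $1/(N+1)$ are both $(1+O(1/\log n))/n$.

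(i) Take any $a,b$ with $a(eb)^N=\Gamma$. The matrix $E:=(|A_{ij}|+|B_{ij}|)$ is irreducible, because its graph contains the paths $0\to1\to\dots\to n-1$ and $n-1\to2\ell-1\to\dots\to N\to0$. Let $\lambda$ be its Perron eigenvalue. A positive left eigenvector satisfies \eqref{eq52} with $K_0$ and $K_1$ replaced by $1/\lambda$ and with $-\omega_k$ replaced by $1$. The substitution which led to \eqref{eq53} now gives $\lambda^{N+1}=2\ell ab^N$. Thus
\[
(e\lambda)^{N+1}=2e\ell\Gamma\leq C\sqrt n\log n,\qquad\text{and so}\qquad e\lambda\leq1+(\Theta_1(n)+C)/n .
\]
Conjugate $A$ and $B$ by the diagonal matrix formed from a positive right eigenvector of $E$. This preserves degeneracy and makes all row sums of $E$ equal to $\lambda$. Then $\nL{L_{A,B}}\leq\lambda$.

(ii) In \eqref{eq51} we have $\Vert A\Vert=a$ and $\Vert B\Vert=b$. Take $a:=1/n$, and define $b$ by $(eb)^N=n\Gamma$. Since $n\Gamma\leq C\sqrt n\log^2n$, the bound follows.
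\end{proof}

We turn to the lower bounds. In the sequences considered below, the dimension and the norm may vary, and $o(1)$ refers to $m\to\infty$.

\begin{lemma}\label{lem53}
There is no sequence of $m$-degenerate pairs with $m\to\infty$ and $(e\nL{L})^m=o(\sqrt m\log m)$.
\end{lemma}
\begin{proof}
Assume that there is one. Define $\epsilon$ by $e^{\epsilon m}=\max\{\sqrt m,(e\nL{L})^m\}$, and put $M:=e^{\epsilon-1}\geq\nL{L}$. Then $\epsilon\sim(\log m)/(2m)$ and $e^{\epsilon m}=o(\sqrt m\log m)$. We have $e^{\epsilon k}-1\leq\min\{1,\epsilon k\}e^{\epsilon k}$, so splitting the next sum at $m/2$ gives
\[
\gamma:=\sum_{k=1}^mc_k(e^{\epsilon k}-1)\leq C\sqrt\epsilon\,e^{\epsilon m/2}+Cm^{-3/2}\epsilon^{-1}e^{\epsilon m}=o(1).
\]
By \eqref{eq21} and \eqref{eq22}, for each fixed $s\geq1$,
\begin{equation}\label{eq54}
M^{m+1}\max_{[0,m+s]}|\psi_m|\leq Me^{\epsilon m}c_m\,se^s=o(1).
\end{equation}

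Let $\tau\geq0$ maximize $e^{s/2}|y(s)|$, and scale $q$ so that $|y(\tau)|=1$. Then
\begin{equation}\label{eq55}
|y(\tau+s)|\leq e^{-s/2}\qquad(s\in\R).
\end{equation}
We shall contradict \eqref{eq34}.

\emph{Step 1: choice of $\xi$.} Let $\xi$ be given by \eqref{eq35} with $\chi_k=\psi_k$. For $k\geq2$ we have $(1-1/k)^{k-1}\leq\frac12$. So \eqref{eq33}, \eqref{eq22} and \eqref{eq21} yield, for large $m$,
\[
|\xi(0)-v|\leq\big(c_1+\tfrac12(1-c_1)+\gamma\big)|v|\leq\tfrac34|v|,
\]
since $c_1=1/e$. The linear map $v\mapsto\xi(0)$ is thus invertible. We choose $v$, with $|v|\leq4$, such that $|\xi(0)|=1$ and $y(\tau)\xi(0)=1$.

\emph{Step 2: growth of $\xi$.} For $s\geq0$, put $G_m(s):=\max_{[0,s]}|\xi|$ and $G:=\limsup G_m$. By \eqref{eq33}, \eqref{eq22} and \eqref{eq21},
\[
G_m(s)\leq4\sum_{k=0}^mM^k\pi_k(s+1)\leq4e^{s+1}\big(1+\gamma(s+1)\big).
\]
So the $G_m$ are locally uniformly bounded, and $G(s)\leq4e^{s+1}$. Integrating \eqref{eq35} and using \eqref{eq54}, we get $G_m(s)\leq1+M\int_0^sG_m(\alpha+1)\,d\alpha+o(1)$ for each fixed $s$. By Fatou's lemma,
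\[
G\leq1+{\mathcal K}G,\qquad\text{where}\quad{\mathcal K}G(s):=e^{-1}\int_0^sG(\alpha+1)\,d\alpha .
\]
The operator ${\mathcal K}$ is positive, ${\mathcal K}^j1=e^{-j}\pi_j$, and $\exp=1+{\mathcal K}\exp$. Hence ${\mathcal K}^k\exp=\exp-\sum_{j<k}e^{-j}\pi_j$, which tends pointwise to $0$ by \eqref{eq21}. Iteration gives $G\leq\sum_{j<k}e^{-j}\pi_j+4e\,{\mathcal K}^k\exp$. Letting $k\to\infty$, we obtain $G(s)\leq e^s$.

\emph{Step 3: the first integral in \eqref{eq34}.} Write $\psi_mv=\zeta_0+\zeta_1$, where $\zeta_0(t):=\psi_m(\min\{t,m+1\})v$. By \eqref{eq33}, \eqref{eq54} and \eqref{eq55},
\[
\int_0^\infty y(\tau+s)\,\cL^{m+1}\zeta_0(s)\,ds=o(1).
\]
The function $\zeta_1$ vanishes on $(-\infty,m+1]$, so $\cL^{m+1}\zeta_1$ vanishes on $(-\infty,0]$. By \eqref{eq33},
\[
\int_0^\infty y(\tau+s)\,\cL^{m+1}\zeta_1(s)\,ds=\int_\R y(t)\,\cL^{m+1}\zeta_1(t-\tau)\,dt=\int_0^mz(t)\zeta_1(t-\tau)\,dt=0 .
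\]

\emph{Step 4: conclusion.} Now \eqref{eq34} and \eqref{eq55} give
\[
1\leq o(1)+M\int_{-1}^0e^{-s/2}G_m(1+s)\,ds .
\]
By Fatou's lemma and Step 2, $1\leq\int_{-1}^0e^{s/2}ds<1$, which is absurd.
\end{proof}

For the total variation we need finer estimates. Put $w_0(\sigma):=-e^\sigma$ and, for $k\geq1$,
\[
\varphi_k(\sigma):=(1-\sigma/k)^{k-1}e^\sigma,\qquad w_k(\sigma):=c_k\,\sigma\varphi_k(\sigma).
\]
For all $k\geq0$ we then have
\begin{equation}\label{eq56}
(-1)^ke^{\sigma-k}\psi_k(k-\sigma)=-w_k(\sigma).
\end{equation}

\begin{lemma}\label{lem54}
We have $c_{k-1}-c_k=O(k^{-5/2})$ and, uniformly for $0\leq\sigma\leq k$,
\begin{align*}
w_k(\sigma)&=c_k\sigma+O\big(k^{-5/2}(e^\sigma-1)\big)&&(k\geq1),\\
w_{k-1}(\sigma)-w_k(\sigma)&=(c_{k-1}-c_k)\sigma+O\big(k^{-7/2}(e^\sigma-1)\big)&&(k\geq2).
\end{align*}
\end{lemma}
\begin{proof}
The first claim follows from $c_k/c_{k-1}=e^{-1}(1+\frac1{k-1})^{k-2}=1+O(1/k)$. The case $k=1$ is clear, so let $k\geq2$. The two errors are
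\[
c_k\sigma(\varphi_k-1)\qquad\text{and}\qquad(c_{k-1}-c_k)\sigma(\varphi_k-1)+c_{k-1}\sigma(\varphi_{k-1}-\varphi_k).
\]
So it suffices to prove
\begin{equation}\label{eq57}
\sigma|\varphi_k-1|\leq Ck^{-1}(e^\sigma-1),\qquad\sigma|\varphi_{k-1}-\varphi_k|\leq Ck^{-2}(e^\sigma-1).
\end{equation}

Suppose that $\sigma\leq(k-1)/2$. For real $\kappa\geq k-1$, put $u:=\sigma/\kappa\leq\frac12$. Then $0<\varphi_\kappa\leq e^u\leq e$, and
\[
\partial_\kappa\log\varphi_\kappa=\log(1-u)+\Big(1-\frac1\kappa\Big)\frac u{1-u}=O\Big(\frac{\sigma+\sigma^2}{\kappa^2}\Big).
\]
Also $\varphi_\kappa\to1$ as $\kappa\to\infty$. We integrate $\partial_\kappa\varphi_\kappa$ over $[k,\infty)$ and over $[k-1,k]$. Since $\sigma^2+\sigma^3\leq6(e^\sigma-1)$, this gives \eqref{eq57}.

Suppose that $(k-1)/2<\sigma\leq k$. Then $|\varphi_k|\leq e$ and $|\varphi_{k-1}|\leq\max\{e,(k-1)^{2-k}e^k\}\leq C$. Moreover $\sigma\leq6\sigma^{-2}(e^\sigma-1)\leq Ck^{-2}(e^\sigma-1)$. So \eqref{eq57} holds again.
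\end{proof}

\begin{lemma}\label{lem55}
There is no sequence of $m$-degenerate pairs with $m\to\infty$ and $(e\nV{L})^m=o(\sqrt m\log^2m)$.
\end{lemma}
\begin{proof}
Assume that there is one, with $|q|=1$. Define $\epsilon$ by $e^{\epsilon m}=\max\{\sqrt m,(e\nV{L})^m\}$. Then $\epsilon\sim(\log m)/(2m)$ and $e^{\epsilon m}=o(\sqrt m\log^2m)$.

Let $\nu$ be the image of the measure $-e^\theta d\mu(\theta)$ under $\theta\mapsto\sigma=1-\theta$. Put
\[
P:=\int d\nu,\qquad Q:=\int\sigma\,d\nu,\qquad\rho:=\int d|\nu|,\qquad\delta:=\int(e^\sigma-1)\,d|\nu| .
\]
Then $\Vert P\Vert\leq\rho$, $\Vert Q\Vert\leq\delta$ and $\rho+\delta=e\nV{L}\leq e^\epsilon$. Lemma \ref{lem32}(iv) gives $\rho>1$, so $\delta\leq e^\epsilon-1$. We also put
\[
d_k:=q\int\sigma\,d\nu^{*k}=\sum_{i=0}^{k-1}qP^iQP^{k-1-i},\qquad S:=m^{-3/2}\sum_{m/2<k\leq m}|d_k| ,
\]
and we note that
\[
|d_k|\leq E_k:=\int(e^\sigma-1)\,d|\nu|^{*k}=(\rho+\delta)^k-\rho^k\leq\min\{1,k\delta\}e^{\epsilon k}.
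\]
We shall show both that $S$ is bounded away from $0$ and that $S\to0$.

\emph{Step 1: two identities.} For each polynomial $\chi$,
\[
\int\chi\,d\mu^{*k}=\int(-1)^ke^{\sigma-k}\chi(k-\sigma)\,d\nu^{*k}(\sigma).
\]
We apply \eqref{eq36} to the chains $\psi_k$ and $\psi_k+e\psi_{k-1}(\cdot-1)$, where $\psi_{-1}:=0$. By \eqref{eq56} we obtain
\begin{equation}\label{eq58}
q-\sum_{k=1}^mq\int w_k\,d\nu^{*k}=R_1,\qquad q+\sum_{k=1}^mq\int(w_{k-1}-w_k)\,d\nu^{*k}=R_2,
\end{equation}
where $R_1$ and $R_2$ are the corresponding right-hand sides of \eqref{eq36}.

By \eqref{eq56} and Lemma \ref{lem54}, $\max_{[0,m]}|\chi_m|$ is $O(e^mm^{-3/2})$ for the first chain and $O(e^mm^{-5/2})$ for the second. For large $m$, \eqref{eq32} gives $|y(s)|\leq e^{s/2}$ on $\R$. Hence $|z(t)|\leq e^{t/2}(\int e^{-\theta/2}d|\mu|)^{m+1}$. On $[0,1]$ we have
\[
e^{3\sigma/2}-1\leq\tfrac32\sqrt e\,(e^\sigma-1)\leq\tfrac52(e^\sigma-1).
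\]
Also $\rho+\frac52\delta\leq1+\frac52(e^\epsilon-1)\leq e^{5\epsilon/2}$. Therefore
\[
e^m\int_0^m|z|\leq2\Big(\int e^{3\sigma/2}d|\nu|\Big)^{m+1}\leq2\big(\rho+\tfrac52\delta\big)^{m+1}\leq m^{5/4+o(1)}.
\]
It follows that $|R_1|=o(1)$ and $|R_2|=o(1/m)$.

\emph{Step 2: $S$ is bounded away from $0$.} By Lemma \ref{lem54} and the first identity in \eqref{eq58},
\[
1\leq C\sum_{k\leq m/2}k^{-3/2}E_k+CS+C\sum_{m/2<k\leq m}k^{-5/2}E_k+o(1).
\]
The first sum is $O(\sqrt\epsilon\,e^{\epsilon m/2})$ and the last is $O(m^{-3/2}e^{\epsilon m})$. Both tend to $0$, so
\begin{equation}\label{eq59}
1\leq CS+o(1).
\end{equation}

\emph{Step 3: $q$ is almost fixed by $P$.} In the second identity of \eqref{eq58}, the term $k=1$ is $-qP+O(\delta)$. By Lemma \ref{lem54}, the terms $2\leq k\leq m/2$ contribute at most
\[
C\sum_{k\leq m/2}k^{-5/2}E_k\leq C\delta+C\epsilon^{3/2}e^{\epsilon m/2}=C\delta+o(1/m),
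\]
as one sees by splitting the sum at $1/\epsilon$. The remaining terms contribute at most $CS/m+Cm^{-5/2}e^{\epsilon m}$. Hence
\begin{equation}\label{eq510}
\eta:=|qP-q|\leq C\big(\delta+(1+S)/m\big).
\end{equation}

\emph{Step 4: $S$ tends to $0$.} Put $R:=e^\epsilon-\delta/2$. Then $R\geq\rho$, $R-1\geq\epsilon/2$, and $R\leq e^{\epsilon-\delta/4}$ for large $m$. From $qP^i-q=\sum_{j<i}(qP-q)P^j$ we get $|qP^i|\leq1+2\eta R^i/\epsilon$. So
\[
|d_k|\leq\delta\sum_{i<k}\Big(1+\frac{2\eta R^i}\epsilon\Big)R^{k-1-i}\leq\frac{2\delta R^k}\epsilon(1+k\eta).
\]
For $m/2<k\leq m$, \eqref{eq510} now gives
\[
|d_k|\leq\frac{Ce^{\epsilon k}}\epsilon\,\delta e^{-m\delta/8}(1+m\delta+S)\leq\frac{Ce^{\epsilon k}}{m\epsilon}(1+S).
\]
Summing over $k$, we find $S\leq Cm^{-5/2}\epsilon^{-2}e^{\epsilon m}(1+S)=o(1)(1+S)$. Thus $S\to0$, which contradicts \eqref{eq59}.
\end{proof}

\noindent
{\bf The end of the proof of Theorem \ref{th41}.}
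Suppose that, for every value of $C_0$, the first condition in (NV) does not imply (W). By Lemma \ref{lem32}(ii) and Proposition \ref{prop31}, for each integer $j$ there is an $m_j$-degenerate pair $(L_j,q_j)$, with $m_j\geq3$, such that
\[
1<e\nL{L_j}\leq1+(\Theta_1(m_j)-j)/m_j .
\]
Then $m_j\to\infty$ and $(e\nL{L_j})^{m_j}\leq e^{-j}\sqrt{m_j}\log m_j$, contrary to Lemma \ref{lem53}. The second condition is treated in the same way with Lemma \ref{lem55}. This proves (NV) for all large $C_0$.

For (V1) and (V2), apply Lemma \ref{lem52} in dimension $m$, and extend $A$, $B$ and $q$ by zeros to dimension $n$. Then $p(t)=y(T-t)$ vanishes on $[0,T-m+1]$.

For (O), take $f(t,\phi,u):=L\phi+u$, $U:=[-1,1]^n$, $\phi_0:=0$ and $g^0(x):=qx$. By the variation of constants formula, $g^0(x(T))=\int_0^Tp(t)u(t)\,dt$. Since $p$ is piecewise polynomial, the control with components $\overline u_k:={\rm sgn}\,p_k$ is piecewise constant, and it is optimal. On $[0,T-m+1]$ it equals $0$. There, the maximum condition for a row $\widetilde p(t)$ says that $\widetilde p(t)u\leq0$ for all $u\in U$, which forces $\widetilde p(t)=0$. \qed

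\vskip2mm
\noindent
{\bf Proof of Theorem \ref{th42}.}
If (W) fails for such an $L_{A,B}$, then Lemma \ref{lem32}(ii) and (iv), with $\alpha=1+a$, give $a+be^{1+a}>1+a$. That is, $be^{1+a}>1$.

Conversely, let $be^{1+a}>1$. Choose $c\in(0,a)$ such that $b_0:=be^c>1/e$. Apply Lemma \ref{lem51} with $\ell=1$, with $b_0$ in place of $b$, and with
\[
a_0:=\Gamma(eb_0)^{2-n}\leq2en^{3/2}(eb_0)^{2-n}
\]
in place of $a$. For large $n$ we have $a_0\leq a-c$. Let $A_0$, $B_0$ and $y$ be the resulting matrices and function. Then $e^{-cs}y(s)$ has compact support and solves \eqref{eq32} for $A:=A_0-cI$ and $B:=e^{-c}B_0$. We have $\Vert A\Vert\leq a$ and $\Vert B\Vert=b$, and (W) fails when $T\geq n$. \qed

\end{document}
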